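\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\cR}{\mathcal{R}^{\star}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{\textbf{Work Extraction from Few-Body Gibbs States\\ and the Minimum Description Length Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $N$-particle Szil\'ard engine with $q$ partitions delivers a net work $\cR\simeq\frac{q-1}{2}\ln N$, in units of $k_{\rm B}T$, when it is prepared in the state that defines the optimal universal code. We ask how much of this work survives when the prepared state must be the Gibbs state of a $k$-body Hamiltonian, switched off before the expansion.
For two partitions and pair couplings of arbitrary sign, size and range, the maximum is $\frac14\ln N+O(\ln\ln N)$, half of $\cR$. The critical Curie--Weiss model reaches it to this accuracy.
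For two partitions and $k$-body interactions that have bounded strength per particle, or that treat all particles alike, the optimal coefficient of $\ln N$ is $\frac12-\frac1d$, where $d$ is the smallest even number larger than $k$.
For every fixed $q$ and $k\ge2$, at least a fraction $2^{-k}$ of $\cR$ is lost as $N\to\infty$, whatever the couplings.
At bounded strength, pair interactions lose at least one half for every $q$, and work of order $\ln N$ requires a mean-field critical point.
\end{abstract}

\section{Introduction and main results}

A Szil\'ard engine turns knowledge of where particles are into work. An ideal gas of many particles in equilibrium is a poor fuel for it: the occupation numbers fluctuate little, and the average work stays bounded as the number $N$ of particles grows~\cite{song}. Touzo, Marsili, Merhav and Rold\'an~\cite{touzo} showed that it pays to drive the gas out of equilibrium before the measurement. After the cost of this preparation is subtracted, the largest average work per cycle is the minimax redundancy of the Minimum Description Length (MDL) principle,
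\begin{equation}\label{eq:R}
\cR=\frac{q-1}{2}\ln N+O(1).
\end{equation}
Here $q$ is the number of partitions and $k_{\rm B}T=1$. The optimal state is the normalised maximum likelihood (NML) distribution~\cite{shtarkov}.

Two physical suggestions were made in Ref.~\cite{touzo}. One is that attractive interactions could be used to reach the optimum. The other, based on the critical properties of the NML~\cite{cubero}, is that an efficient engine has to be critical. The Hamiltonian whose Gibbs state is the NML couples all $N$ particles at once, however, while physical interactions involve a few particles at a time. It is therefore not clear how much of $\cR$ such interactions can deliver.

Related questions have been studied from several sides: (i) interactions that act during the extraction can improve a Szil\'ard engine~\cite{horowitz,bengtsson}; (ii) interactions and criticality can improve heat engines~\cite{campisi,forao}; (iii) restrictions on the controls or on the memory tighten the second law~\cite{kolchinsky,merhav}; (iv) in a homogeneous population of binary units, a macroscopically broad distribution of the total activity needs interactions of all orders~\cite{amari}; and (v) the anomalous fluctuations at mean-field critical and multicritical points are classical~\cite{ellis}. The last two are closest to the present work. As far as we know, the work has not been bounded over all few-body Hamiltonians.

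We call $U$ a \emph{$k$-body Hamiltonian} if
\begin{equation}\label{eq:U}
U(\bs)=\sum_{A\subset\{1,\dots,N\},\ 1\le|A|\le k}U_A(\bs_A)+\text{const},
\end{equation}
where $s_i\in\{1,\dots,q\}$ is the partition that contains particle $i$. The real functions $U_A$ are arbitrary and may depend on $N$. We say that $U$ has \emph{strength at most $B$} if $\sum_{A\ni i}\max|U_A|\le B$ for every $i$. We say that it is \emph{symmetric} if it is invariant under permutations of the particles. Let $W(U)$ be the net average work of the cycle of Ref.~\cite{touzo} when the prepared state is proportional to $e^{-U}$. Throughout, $N\ge3$ and $q,k\ge2$.

The first result makes no assumption on the couplings.

\begin{theorem}\label{thm:all}
There is a constant $C=C(q,k)$ such that every $k$-body Hamiltonian satisfies
\begin{equation}\label{eq:all}
W(U)\le\left(\frac{q-1}{2}-\frac{\lfloor q/2\rfloor}{2^k}\right)\ln N+C\ln\ln N .
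\end{equation}
For two partitions and pair interactions the bound is sharp:
\begin{equation}\label{eq:quarter}
\sup_U W(U)=\frac14\ln N+O(\ln\ln N).
\end{equation}
\end{theorem}

The supremum in Eq.~\eqref{eq:quarter} runs over all Ising models on $N$ spins, including disordered ones and those whose couplings are large enough to act as hard constraints. To leading order, none does better than the Curie--Weiss model at its critical point. The next result identifies the optimum at every order of interaction.

\begin{theorem}\label{thm:two}
Let $q=2$ and $d=2\lfloor k/2\rfloor+2$. There is an absolute constant $C$ such that every $k$-body Hamiltonian of strength at most $B$ satisfies
\begin{equation}\label{eq:two}
W(U)\le\left(\frac12-\frac1d\right)\ln N+\frac1d\ln\!\left[(1+B)\ln^3N\right]+C .
\end{equation}
If $U$ is symmetric, of any strength, the same bound holds with $B$ replaced by $0$. Conversely, a symmetric $k$-body Hamiltonian of strength at most $k$ has $W\ge(\frac12-\frac1d)\ln N-C$.
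\end{theorem}

To say in which sense criticality is needed, we define the \emph{Landau function} of the Gibbs state $P$ as $I_N(p)=N^{-1}D[p^{\otimes N}\|P]$. Here $p$ is a distribution on the partitions and $D$ is the Kullback--Leibler divergence. This is the excess free energy per particle of a homogeneous ideal gas with density profile $p$.

\begin{theorem}\label{thm:crit}
Fix $q$, $k$ and $B$.
\begin{enumerate}
\item[(a)] Every sequence of $k$-body Hamiltonians of strength at most $B$, with $N\to\infty$, has a subsequence along which $I_N$ converges uniformly to a function $I\ge0$. The zeros of any such limit lie in the interior of the simplex. Let $\nu$ be the largest dimension of the kernel of the Hessian of $I$ at a zero, with $\nu=0$ if there is no zero. Along the subsequence,
\[
W\le\frac{\nu}{2}\ln N+O(\ln\ln N).
\]
\item[(b)] Every pair Hamiltonian of strength at most $B$ satisfies
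\[
W(U)\le\frac{q-1}{4}\ln N+C(q,B)\ln\ln N .
\]
Conversely, a symmetric pair Hamiltonian whose strength is bounded in terms of $q$ has $W\ge\frac14\lfloor q/2\rfloor\ln N-C(q)$.
\end{enumerate}
\end{theorem}

Within this class of preparations, the two suggestions of Ref.~\cite{touzo} thus have different fates. No interaction of fixed order reaches the MDL bound. At bounded strength a critical point is indeed necessary, and for two partitions the best one available fixes the work (Table~\ref{tab}).

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
order $k$ & optimal Landau function & $W/\ln N$ & $W/\cR$\\
\hline\hline
$2,3$ & $m^4$ (critical) & $1/4$ & $1/2$\\
$4,5$ & $m^6$ (tricritical) & $1/3$ & $2/3$\\
$d-2,\ d-1$ & $m^d$ & $1/2-1/d$ & $1-2/d$\\
\hline
\end{tabular}
\caption{The optimum of Theorem~\ref{thm:two} as $N\to\infty$, for two partitions and Hamiltonians that are symmetric or of bounded strength. The order parameter is $m=(n_1-n_2)/N$.}
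\label{tab}
\end{table}

Section~\ref{sec:engine} defines the cycle, constructs the critical states and proves Theorem~\ref{thm:all}. Section~\ref{sec:landau} bounds the work in terms of the Landau function and proves Theorems~\ref{thm:two} and~\ref{thm:crit}. Section~\ref{sec:disc} discusses consequences and limitations. The two main estimates are proved in the appendices.

\section{Few-body preparation of the $N$-particle Szil\'ard engine}
\label{sec:engine}

\subsection{The cycle and notation}

Let $\bn=(n_1,\dots,n_q)$ be the occupation numbers and $\ell_1,\dots,\ell_q$ the lengths of the partitions. The ideal gas starts in the state $P_{\rm eq}(\bs)=\prod_i\ell_{s_i}$. The potential $U(\bs)+\ln P_{\rm eq}(\bs)$ is switched on quasistatically, which produces the state
\[
P(\bs)=e^{-U(\bs)}/Z .
\]
The walls are inserted, which freezes $\bs$, and the potential is switched off. These steps cost an average work $-\ln Z-\langle U+\ln P_{\rm eq}\rangle=D[P\|P_{\rm eq}]$.

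The demon then measures $\bn$ and lets the partitions expand reversibly to the lengths $n_a/N$. This yields $\ln[L(\bs)/P_{\rm eq}(\bs)]$, where $L(\bs)=\prod_a(n_a/N)^{n_a}$ is the maximum likelihood. As in Ref.~\cite{touzo}, the net average work is
\begin{equation}\label{eq:W}
W(U)=\sum_{\bs}P(\bs)\ln\frac{L(\bs)}{P(\bs)}=\cR-D[P\|P^\star],
\end{equation}
where $e^{\cR}=\sum_{\bs}L(\bs)$ and $P^\star=e^{-\cR}L$ is the NML. Our theorems therefore also say how well an NML distribution can be approximated by a model with interactions of order $k$.

The sum of $L$ over the configurations with given occupation numbers is
\begin{equation}\label{eq:omega}
\omega(\bn)=\frac{1}{\eta(N)}\prod_{a=1}^q\eta(n_a),\qquad \eta(n)=\frac{n^ne^{-n}}{n!}.
\end{equation}
The function $\eta$ is decreasing, and $\eta(n)\asymp(n+1)^{-1/2}$ by Stirling's formula, where $\asymp$ denotes equality up to constant factors. Hence $\omega(\bn)\asymp N^{-(q-1)/2}$ when $\bn/N$ stays away from the boundary of the simplex. For fixed exponents $0\le\beta_j<1$ we also have
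\begin{equation}\label{eq:dirichlet}
\sum_{n_1+\dots+n_l=N}\ \prod_{j=1}^l(n_j+1)^{-\beta_j}\le C N^{\,l-1-\sum_j\beta_j},
\end{equation}
because one $n_j$ is at least $N/l$ and the others can be summed freely. These facts give Eq.~\eqref{eq:R}. The positive constants $c$ and $C$ may change from line to line, and never depend on $N$.

All upper bounds start from the entire function
\begin{equation}\label{eq:G}
G(z)=\sum_{\bs}L(\bs)^{1-z}P(\bs)^z .
\end{equation}
Jensen's inequality applied to Eq.~\eqref{eq:W} gives
\begin{equation}\label{eq:jensen}
W\le\frac{\ln G(\lambda)}{1-\lambda},\qquad 0<\lambda<1 .
\end{equation}

\subsection{Work extraction from critical states}
\label{sec:lower}

Take $U=Nu(\bn/N)$, where $u$ is a polynomial of degree at most $k$. A monomial of degree $j$ in $u$ contributes $N^j$ terms of size $N^{1-j}$, and at most $jN^{j-1}$ of them involve a given particle. So $U$ is a symmetric $k$-body Hamiltonian whose strength is bounded independently of $N$.

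Suppose that $I(p)=\sum_ap_a\ln p_a+u(p)$ is non-negative on the simplex. Then $P=Le^{-NI}/Z$, and Eq.~\eqref{eq:W} gives
\begin{equation}\label{eq:lower}
W=\ln Z+N\langle I\rangle\ \ge\ \ln\sum_{\bn}\omega(\bn)e^{-NI(\bn/N)} .
\end{equation}
The work is large when the minimum of $I$ is flat, as at the multicritical points of Ref.~\cite{ellis}.

\paragraph{Two partitions.} With $m=p_1-p_2$ we have
\[
\sum_ap_a\ln(2p_a)=\iota(m),\qquad \iota(m)=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)} .
\]
We cancel as many terms as the order of the interaction allows:
\begin{equation}\label{eq:Uk}
U_k=-N\sum_{2j\le k}\frac{m^{2j}}{2j(2j-1)},\qquad m=\frac{n_1-n_2}{N}.
\end{equation}
For $k=2$ this is the critical Curie--Weiss Hamiltonian $-Nm^2/2$. Writing $m$ as an average of spins $\pm1$ shows that the strength is at most $\sum_{2j\le k}(2j-1)^{-1}\le k$.

After a constant is added to $u$, the function $I$ is the tail of the series for $\iota$. Since $\iota(1)=\ln2$, it satisfies $0\le I\le m^d$. At least $cN^{1-1/d}$ values of $n_1$ have $|m|\le N^{-1/d}$, and each has $\omega\ge cN^{-1/2}$. Hence $W(U_k)\ge(\frac12-\frac1d)\ln N-C$ with an absolute constant. This proves the lower bounds in Eq.~\eqref{eq:quarter} and in Theorem~\ref{thm:two}.

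\paragraph{Pair interactions and any $q$.} Let $r=\lfloor q/2\rfloor$ and $\rho=2/q$. For $a\le r$ put $\rho_a=p_{2a-1}+p_{2a}$, $\delta_a=\rho_a-\rho$ and $x_a=p_{2a-1}-p_{2a}$. Choose
\[
I(p)=\sum_{a=1}^qp_a\ln(qp_a)+\sum_{a=1}^r\left(\frac{\delta_a^2}{\rho^4}-\frac{x_a^2}{2\rho}\right).
\]
By the chain rule for $D$, the first sum is at least $\sum_{a\le r}\rho_a\,\iota(x_a/\rho_a)$. Since $1/\rho_a\ge1/\rho-\delta_a/\rho^2$ and $\rho_a\le1$,
\[
I(p)\ge\sum_{a=1}^r\left(\frac{x_a^4}{12}-\frac{x_a^2\delta_a}{2\rho^2}+\frac{\delta_a^2}{\rho^4}\right)\ge0 .
\]
Near the uniform distribution, $I\le C\sum_a(x_a^4+\delta_a^2)$. The region $|x_a|\le N^{-1/4}$, $|\delta_a|\le N^{-1/2}$ contains at least $cN^{3r/4+(q-1-r)/2}$ points $\bn/N$ for large $N$. Equation~\eqref{eq:lower} gives $W\ge\frac r4\ln N-C$, the lower bound in Theorem~\ref{thm:crit}(b).

\paragraph{Odd $k$ and any $q$.} Let $-u$ be the Taylor polynomial of degree $k$ of $\sum_ap_a\ln p_a$ at the uniform distribution. The even derivatives of $x\ln x$ are positive, so $I\ge0$, and $I$ vanishes to order $k+1$. The same count gives
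\begin{equation}\label{eq:odd}
W\ge(q-1)\left(\frac12-\frac1{k+1}\right)\ln N-C .
\end{equation}

\subsection{The bound for arbitrary couplings}

When $z$ is imaginary, $U$ enters Eq.~\eqref{eq:G} only through a phase, so the size of the couplings does no harm. This phase is a polynomial of degree $k$, and taking $k$ finite differences reduces it to a constant. The entropic term $\ln L$ survives the differences and makes the sum oscillate.

Put $\beta=\lfloor q/2\rfloor2^{-k}$. In Appendix~\ref{app:A} we find $y_0=y_0(k)\in(0,1]$ such that, for every $k$-body Hamiltonian,
\begin{equation}\label{eq:decay}
|G(iy)|\le\Xi\,|y|^{-\beta}\quad\text{for }0<|y|\le y_0,\qquad \Xi=C(q,k)\,N^{\frac{q-1}2-\beta}(\ln N)^q .
\end{equation}

We transfer this estimate to the real axis. Let $\tau=1+\beta y_0^{-2}\ln N$ and
\[
K(z)=z^\beta e^{\tau z(z-1)}G(z).
\]
This function is bounded and continuous on the strip $0\le{\rm Re}\,z\le1$, and analytic inside it. On both boundary lines the exponential factor has modulus $e^{-\tau y^2}$, where $y={\rm Im}\,z$.

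On the line ${\rm Re}\,z=1$, the normalisation of $P$ gives $|G|\le1$, so $|K|\le C$. On the line ${\rm Re}\,z=0$, Eq.~\eqref{eq:decay} gives $|K|\le\Xi$ for $|y|\le y_0$. For $|y|>y_0$ we use $|G|\le e^{\cR}$ and obtain
\[
|K|\le|y|^\beta e^{-y^2}N^{-\beta}e^{\cR}\le C\,\Xi .
\]
Hadamard's three-lines theorem now gives $K(\lambda)\le C\,\Xi^{1-\lambda}$ for $0<\lambda<1$. By Eq.~\eqref{eq:jensen},
\[
W\le\ln\Xi+\tau\lambda+\frac{\beta\ln(1/\lambda)+C}{1-\lambda}.
\]
The choice $\lambda=1/(2\ln N)$ proves Eq.~\eqref{eq:all}. Together with Section~\ref{sec:lower}, this proves Theorem~\ref{thm:all}.

\section{Interactions of bounded strength and Landau theory}
\label{sec:landau}

\subsection{Relation to the Landau function}

For a distribution $p$ on the partitions, let
\begin{equation}\label{eq:F}
F(p)=NI_N(p)=N\sum_ap_a\ln p_a+\E_{p^{\otimes N}}U+\ln Z\ \ge\ 0 .
\end{equation}
However irregular the couplings are, $\E_{p^{\otimes N}}U$ is a polynomial in $p$ of degree at most $k$.

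In general a large divergence $F(p)$ does not prevent $P$ from overlapping with $p^{\otimes N}$. The following lemma, proved in Appendix~\ref{app:B}, shows that it does when the strength is bounded. Put
\[
b=2^{k+1}(1+B)+\ln N,\qquad H_N=\sum_{j=1}^N\frac1j .
\]

\begin{lemma}\label{lem:overlap}
If $U$ is a $k$-body Hamiltonian of strength at most $B$, then for every $p$ of the form $\bn/N$,
\[
\sum_{\bs}\sqrt{p^{\otimes N}(\bs)P(\bs)}\le\exp\left(-\frac{F(p)}{16\,bH_N}\right).
\]
\end{lemma}

Let $\Gamma=16\,q\,bH_N\ln(N+1)$. We split $G(1/2)=\sum_{\bs}\sqrt{LP}$ according to the occupation numbers. On configurations with a given $\bn$, the function $L$ equals $(\bn/N)^{\otimes N}$. By Lemma~\ref{lem:overlap}, each $\bn$ with $F(\bn/N)>\Gamma$ contributes at most $(N+1)^{-q}$, and together they contribute at most $1$. We bound the remaining terms by the Cauchy--Schwarz inequality. Equation~\eqref{eq:jensen} then gives
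\begin{equation}\label{eq:landau}
W\le2\ln\left(1+\sqrt{\Sigma}\right)\le\ln(2+2\Sigma),\qquad \Sigma=\sum_{\bn:\ F(\bn/N)\le\Gamma}\omega(\bn).
\end{equation}
The work is thus controlled by the size of the region where the Landau function nearly vanishes.

\subsection{Two partitions: proof of Theorem~\ref{thm:two}}

All constants in this subsection are absolute. If $d>\ln N$, Eq.~\eqref{eq:two} follows from $W\le\cR$. We therefore assume $4\le d\le\ln N$.

Write $\Phi(x)=F(x/N,1-x/N)$. Since $d$ is even and larger than $k$,
\begin{equation}\label{eq:deriv}
\Phi^{(d)}(x)=(d-2)!\left[x^{1-d}+(N-x)^{1-d}\right]
\end{equation}
whatever the Hamiltonian. Let $t$ be a power of two, and let $J$ be the number of integers $x\in[t,2t)$ with $x\le N/2$ and $|\Phi(x)|\le\Gamma$.

If $J>d$, put $h=\lfloor(J-1)/d\rfloor$. We can choose $x_0<\dots<x_d$ among these integers with $|x_i-x_j|\ge h|i-j|$. By the mean value theorem for divided differences, some $x\in[x_0,x_d]$ satisfies
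\begin{equation}\label{eq:divdiff}
\frac{\Phi^{(d)}(x)}{d!}=\sum_{i=0}^d\frac{\Phi(x_i)}{\prod_{j\ne i}(x_i-x_j)}\le\frac{2^d\,\Gamma}{d!\,h^d}.
\end{equation}
Hence $h^d\le2^d\Gamma(2t)^{d-1}/(d-2)!$. Since $((d-2)!)^{1/d}\ge cd$, in all cases
\[
J\le d+C\,\Gamma^{1/d}t^{1-1/d}.
\]
Each of these integers has weight $\omega\le Ct^{-1/2}$. We sum over $t$, treat $x>N/2$ in the same way, and add the two endpoints. This gives
\[
\Sigma\le Cd+C\,\Gamma^{1/d}N^{\frac12-\frac1d}\le C\,\Gamma^{1/d}N^{\frac12-\frac1d}.
\]
Now $\Gamma\le C2^k(1+B)\ln^3N$ and $2^{k/d}\le2$, so Eq.~\eqref{eq:landau} gives Eq.~\eqref{eq:two}.

For symmetric $U$, Lemma~\ref{lem:overlap} is not needed. Averaging Eq.~\eqref{eq:U} over permutations shows that $U$ is a polynomial in $n_1$ of degree at most $k$. We now take $\Phi=\ln(L/P)$, as a function of $n_1$, which again satisfies Eq.~\eqref{eq:deriv}. The probability of $n_1$ is $\omega e^{-\Phi}\le1$, so $\Phi\ge-C\ln N$ at the integers. The contribution of $n_1$ to $G(1/2)$ is $\omega e^{-\Phi/2}$, with $\omega\le1$. The values with $\Phi>2\ln(N+1)$ therefore contribute at most $1$ in total. The argument above applies with $\Gamma=C\ln N$, and Theorem~\ref{thm:two} follows.

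\subsection{Any number of partitions: proof of Theorem~\ref{thm:crit}}

\paragraph{Part (a).} By Eq.~\eqref{eq:F}, $I_N=\sum_ap_a\ln p_a+u_N$, where $u_N$ is a polynomial of degree at most $k$ with $|u_N|\le2B+\ln q$ on the simplex. A subsequence of the $u_N$ converges, with all derivatives, to a polynomial $u$. The limit $I=\sum_ap_a\ln p_a+u$ is non-negative.

Moving a distance $t$ inwards from a boundary point changes $I$ by $c\,t\ln t+O(t)$, which is negative for small $t$. The zeros of $I$ therefore form a compact subset of the interior.

Let $\varepsilon=2\Gamma/N=O(N^{-1}\ln^3N)$. For large $N$, the set $\{I_N\le\varepsilon\}$ lies in any prescribed neighbourhood of the zeros. There the functions $I_N$ are uniformly Lipschitz. So each point $\bn/N$ counted in $\Sigma$ is the centre of a cube of side $1/N$, in the coordinates $p_1,\dots,p_{q-1}$, on which $I_N\le\varepsilon$. Hence
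\begin{equation}\label{eq:vol}
\Sigma\le CN^{(q-1)/2}\,{\rm Vol}\{I_N\le\varepsilon\}.
\end{equation}
By compactness, it is enough to bound this volume near each zero $p^*$.

Let $V$ be the kernel of the Hessian at $p^*$, and let $Y$ be a complementary subspace of the tangent space. On a small convex neighbourhood of $p^*$, and for large $N$, the functions $I_N$ are uniformly strongly convex along $Y$. Because $I_N\ge0$, each slice of $\{I_N\le\varepsilon\}$ parallel to $Y$ has diameter at most $C\sqrt\varepsilon$ in this neighbourhood. The local volume is at most $C\varepsilon^{(q-1-\dim V)/2}$, and its contribution to Eq.~\eqref{eq:vol} is at most
\begin{equation}\label{eq:local}
CN^{(\dim V)/2}(\ln N)^{C}.
\end{equation}
Part (a) follows from Eq.~\eqref{eq:landau}.

\paragraph{Part (b).} If the bound failed for every constant, it would fail by more than $O(\ln\ln N)$ along a sequence with $N\to\infty$ and $I_N\to I$. It is therefore enough to replace the exponent in Eq.~\eqref{eq:local} by $(q-1)/4$ at each zero $p^*$.

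We use coordinates $p_a=p_a^*(1+v_a)$ and the scalar product $(v,v')=\sum_ap^*_av_av'_a$. Vectors are multiplied componentwise, and the tangent space is $\mathbf 1^\perp$. Since $u$ is quadratic, the terms of order three and four in $I$ come from the entropy alone:
\begin{equation}\label{eq:taylor}
-\frac16\sum_ap_a^*v_a^3+\frac1{12}\sum_ap^*_av_a^4 .
\end{equation}
Because $I\ge0$, the cubic form vanishes on $V$. By polarisation, $vV\subset V^\perp$ for every $v\in V$, where the complement is taken in $\mathbb R^q$. A generic $v\in V$ is non-zero on every coordinate where some element of $V$ is non-zero. For such a $v$ we have $\dim vV=\dim V$, and hence
\[
2\dim V\le q .
\]
If the inequality is strict, Eq.~\eqref{eq:local} is already sufficient.

Suppose that $2\dim V=q$. Then $vV=V^\perp$ contains $\mathbf 1$, so $v$ has no zero component and $v^{-1}\in V$. Therefore $v^{-1}V=V^\perp$ too, and $V^\perp$ is invariant under multiplication by $v^2$. It thus contains every polynomial in $v^2$, and by interpolation it contains $|v|^{-1}$. It follows that the vector of signs $\sigma=v/|v|$ belongs to $vV^\perp=V$.

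Write a tangent vector as $t\sigma+z+y$, with $z\in V\cap\sigma^\perp$ and $y\in Y$. For small $(t,z)$ and large $N$, the implicit function theorem gives a unique local minimiser $y_N(t,z)$ of $I_N$ over $y$. The minimum value $\tilde I_N(t,z)$ converges, with all derivatives, to the corresponding function $\tilde I$ for $I$.

The expansion of $I(t\sigma+y)$ has no term of order $ty$, because $\sigma\in V$. By Eq.~\eqref{eq:taylor} it has no term of order $t^2y$ either, because $(\sigma^2,y)=(\mathbf 1,y)=0$. The minimiser is therefore $O(t^3)$, and
\[
\tilde I(t,0)=\frac{t^4}{12}+O(t^5).
\]
So $\partial_t^4\tilde I_N\ge1$ on a fixed neighbourhood of the origin, for large $N$.

The argument of Eq.~\eqref{eq:divdiff}, applied to five well separated points, shows that $\{t:0\le\tilde I_N(t,z)\le\varepsilon\}$ has length at most $C\varepsilon^{1/4}$ for each $z$. This extra factor lowers the exponent in Eq.~\eqref{eq:local} from $q/4$ to $(q-1)/4$, and completes the proof.

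\section{Discussion}
\label{sec:disc}

\subsection{Which critical points give work?}

Theorem~\ref{thm:crit}(a) gives a precise form to the claim that criticality is essential. At fixed order and bounded strength, a single phase or a coexistence of phases with non-degenerate minima gives at most $O(\ln\ln N)$. Each soft direction of the Landau function adds at most $\frac12\ln N$.

The critical point must also be of mean-field type. If $I$ has no zero, then $\Sigma=0$ for large $N$ and Eq.~\eqref{eq:landau} gives $W\le0$, however large the fluctuations of $\bn$ may be.

\subsection{The price of universal coding}

The constants in Theorem~\ref{thm:two} do not depend on $k$, so the order of the interaction may grow with $N$. Consider two partitions, and Hamiltonians that are symmetric or have strength at most $N^{1-\epsilon}$ for a fixed $\epsilon>0$. To come within a bounded amount of $\cR$, an order $k$ at least proportional to $\ln N$ is then necessary, and Eq.~\eqref{eq:Uk} shows that it is sufficient.

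The critical engines also use their information less efficiently. For a symmetric state, $W=H[\bn]+\langle\ln\omega\rangle$, where $H[\bn]$ is the entropy of the measurement. For $U_k$ with $k$ fixed, $|m|>1/2$ is exponentially unlikely, so $\langle\ln\omega\rangle=-\frac12\ln N+O(1)$. Hence $W/H[\bn]\to(d-2)/(2d-2)$. This is $1/3$ for the Curie--Weiss engine, against the value $1/2$ found for the NML~\cite{touzo}.

\subsection{Scope and open questions}

We have not determined the optimal coefficient of $\ln N$ in two cases. For $q\ge3$, pair interactions of bounded strength deliver between one quarter and one half of $\cR$. For higher orders we have only Eqs.~\eqref{eq:all} and~\eqref{eq:odd}. For $q=2$ and $k\ge3$, we do not know whether couplings that are both inhomogeneous and very strong can improve on Table~\ref{tab}.

All the results concern preparation as a single Gibbs state, followed by the ideal-gas expansion of Ref.~\cite{touzo}. They do not cover protocols that freeze some particles while others relax, that use an auxiliary memory during the preparation, or that keep the interaction on during the expansion.

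\appendix

\section{Decay on the imaginary axis}
\label{app:A}

We prove Eq.~\eqref{eq:decay} by carrying out Weyl's differencing method~\cite{gk} along random chains of subsets. Random chains go back to Lubell~\cite{lubell}. The device of conditioning on the difference of two sets in a chain is used in Ref.~\cite{jlm} for a problem in extremal set theory.

We use the Kusmin--Landau inequality \cite[Theorem 2.1]{gk}: if $\varphi'$ is continuous and monotone on an interval, and $0<\theta\le|\varphi'|\le\pi$ there, then the sum of $e^{i\varphi(n)}$ over the integers of the interval has modulus at most $C/\theta$.

Let $\Omega$ be a disjoint union of sets $\Omega_1,\dots,\Omega_r$ of sizes $m_a\le N$. For $X\subset\Omega$ write $x_a=|X\cap\Omega_a|$, and define
\[
\Lambda_\Omega[\chi]=\sum_{X\subset\Omega}\chi(X)\prod_a\binom{m_a}{x_a}^{-1}.
\]
This is the sum, over all vectors of sizes, of the average of $\chi$ on the sets with those sizes. Put $\alpha=2^{-k}$.

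\begin{lemma}\label{lem:weyl}
Let $f(X)$ be a real polynomial of degree at most $k$ in the indicator variables of $X$. Let $g_a$ be real functions on $[0,m_a]$. Whenever $m_a\ge1$, suppose that $g_a$ is smooth, that $g_a^{(k+2)}$ does not change sign, and that $0<\gamma_a\le|g_a^{(k+1)}|\le\pi m_a^{-k}$. Then
\[
\left|\Lambda_\Omega\!\left[e^{if(X)+i\sum_ag_a(x_a)}\right]\right|\le C(r,k)\,(\ln N)^r\prod_{a:\,m_a\ge1}m_a\left(\gamma_am_a^{k+1}\right)^{-\alpha}.
\]
\end{lemma}

\begin{proof}
Order each $\Omega_a$ independently and uniformly at random. For $x=(x_1,\dots,x_r)$, let $X_x$ consist of the first $x_a$ elements of each $\Omega_a$. Then $\Lambda_\Omega[\chi]=\E\sum_x\chi(X_x)$, and the Cauchy--Schwarz inequality gives
\[
|\Lambda_\Omega[\chi]|^2\le\sum_{x,x'}\E\,\chi(X_x)\overline{\chi(X_{x'})} .
\]
Fix $h=x-x'$, and put $T=X_x\setminus X_{x'}$, $T'=X_{x'}\setminus X_x$ and $Y=X_x\cap X_{x'}$. The law of $(T,T')$ depends only on $h$. Given $(T,T')$, the set $Y$ is a uniform subset of $\Omega'=\Omega\setminus(T\cup T')$ with sizes $\min(x_a,x'_a)$. At fixed $h$, these sizes run exactly once through $0,\dots,m_a-|h_a|$. Hence
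\begin{equation}\label{eq:step}
|\Lambda_\Omega[\chi]|^2\le\sum_h\E\left|\Lambda_{\Omega'}[\chi']\right|,\qquad\chi'(Y)=\chi(Y\cup T)\overline{\chi(Y\cup T')}.
\end{equation}

There are $M=\prod_a(2m_a+1)$ values of $h$. Let $\chi^{(j)}$ and $\Omega^{(j)}$ be the result of $j$ such steps, and put
\[
S_j=M^{-j-1}\sum_{h^1,\dots,h^j}\E\left|\Lambda_{\Omega^{(j)}}[\chi^{(j)}]\right|,
\]
where terms with $\sum_l|h^l_a|>m_a$ for some $a$ are zero. Equation~\eqref{eq:step} and the Cauchy--Schwarz inequality give $S_j^2\le S_{j+1}$. Therefore $|\Lambda_\Omega[\chi]|=MS_0\le MS_k^{\alpha}$.

Now let $\chi$ be the function in the lemma. In $f(Y\cup T)-f(Y\cup T')$, the monomials that avoid $T\cup T'$ cancel and the others lose a variable. Each step thus lowers the degree, and after $k$ steps $f$ contributes a constant phase.

The function $g_a$ becomes $\pm\varphi_a$, where $\varphi_a=\Delta_{|h_a^1|}\cdots\Delta_{|h_a^k|}\,g_a$ and $\Delta_hg(x)=g(x+h)-g(x)$. So $S_k$ factorises over $a$. The factor is $1$ if $m_a=0$. Otherwise, dropping the index $a$, it equals
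\[
(2m+1)^{-k-1}\sum_{h^1,\dots,h^k}\Bigg|\sum_{0\le n\le m-\sum_l|h^l|}e^{i\varphi(n)}\Bigg| .
\]
The terms in which some $h^l$ vanishes contribute at most $k/(2m+1)\le k\pi/(\gamma m^{k+1})$.

In the other terms, $\varphi'$ is $\prod_l|h^l|$ times an average of $g^{(k+1)}$, and $\varphi''$ is the same multiple of an average of $g^{(k+2)}$. So $\varphi'$ is monotone and $\gamma\prod_l|h^l|\le|\varphi'|\le\pi$. By the Kusmin--Landau inequality, the inner sum is at most $C/(\gamma\prod_l|h^l|)$. Summing over the $h^l$, we find that the factor is at most $C(\ln N)^k/(\gamma m^{k+1})$. The lemma follows, since $k\alpha\le1$.
\end{proof}

We return to the engine. By Eqs.~\eqref{eq:omega} and~\eqref{eq:G},
\[
G(iy)=Z^{-iy}\sum_{\bn}\omega(\bn)\left\langle e^{-iy(U+\ln L)}\right\rangle_{\bn},
\]
where $\langle\cdot\rangle_{\bn}$ is the uniform average at fixed $\bn$.

Group the partitions into $r=\lfloor q/2\rfloor$ pairs, leaving out the last one if $q$ is odd. Fix the total number $N_a$ of particles in each pair, and condition on which particles these are. What remains of the state, in pair $a$, is the set of particles in its first partition. If this set has size $n$, the pair contributes the factor $\eta(n)\eta(N_a-n)$ to $\omega$, and the term
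\[
g(n)=n\ln n+(N_a-n)\ln(N_a-n)
\]
to $\ln L$. For $j\ge2$ we have $g^{(j)}(n)=(j-2)!\,[(-1)^jn^{1-j}+(N_a-n)^{1-j}]$. On $0<n<N_a/2$ this has constant sign, and
\begin{equation}\label{eq:gj}
\frac{N_a-2n}{N_a}\,n^{1-j}\le|g^{(j)}(n)|\le2(j-2)!\,n^{1-j}.
\end{equation}

We split the range of $n$ into $O(\ln N)$ pieces. These are the single points $0$, $N_a/2$ and $N_a$, the intervals of the following two kinds, and their mirror images under $n\mapsto N_a-n$. Here $t\in\{\frac12,1,2,4,\dots\}$ and $t\le N_a$.
\begin{enumerate}
\item[(i)] $t\le n<2t$ and $1\le n\le N_a/4$. Here $ct^{-k}\le|g^{(k+1)}|\le Ct^{-k}$, and the weight $\eta(n)\eta(N_a-n)$ is at most $C(tN_a)^{-1/2}$.
\item[(ii)] $t\le N_a/2-n<2t$ and $n>N_a/4$. Here $ctN_a^{-k-1}\le|g^{(k+1)}|\le CN_a^{-k}$, and the weight is at most $C/N_a$.
\end{enumerate}
On each piece, the weight is a product of two positive monotone functions. It is therefore a positive combination of indicators of subintervals, and the sum of the coefficients obeys the stated bound on the weight.

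Choose one such subinterval $[n_a^0,n_a^0+m_a]$ for each pair, so that $m_a\le t$. A uniform subset whose size lies in this interval can be drawn in two stages. First choose at random $n_a^0$ particles that belong to it and a disjoint set $\Omega_a$ of $m_a$ undecided particles. Then choose a uniform subset of $\Omega_a$ of the required size.

Given the first stage, $U$ is a polynomial of degree at most $k$ in the indicators of the undecided particles. The sum over the subintervals is then of the form in Lemma~\ref{lem:weyl}, with $f=-yU$ and $g_a(x)=-y\,g(n_a^0+x)$, up to a constant phase. By (i) and (ii), the hypotheses hold for $0<|y|\le y_0(k)$.

Since $k\ge2$, we have $(k+2)\alpha\le1$. In particular, the factor that Lemma~\ref{lem:weyl} assigns to a pair increases with $m_a$, and we may replace $m_a$ by $t$. Including the weight, a pair with $m_a\ge1$ contributes at most
\begin{align*}
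\text{(i)}&\qquad C(tN_a)^{-1/2}\,t^{1-\alpha}|y|^{-\alpha}\le C(|y|N_a)^{-\alpha},\\
\text{(ii)}&\qquad CN_a^{-1}\,t^{1-(k+2)\alpha}N_a^{(k+1)\alpha}|y|^{-\alpha}\le C(|y|N_a)^{-\alpha}.
\end{align*}
A pair with $m_a=0$ contributes only its weight, which is at most $C(N_a+1)^{-1/2}\le C(|y|(N_a+1))^{-\alpha}$.

These bounds do not depend on the choices on which we conditioned. Summing over the pieces gives
\[
|G(iy)|\le\frac{C(\ln N)^{2r}}{\eta(N)\,|y|^{r\alpha}}\sum\ \prod_{a=1}^r(N_a+1)^{-\alpha}.
\]
For even $q$, the sum runs over $N_1+\dots+N_r=N$. For odd $q$, it runs over $N_1+\dots+N_r+n_q=N$ and carries the extra factor $\eta(n_q)$. In both cases Eq.~\eqref{eq:dirichlet} yields Eq.~\eqref{eq:decay}, with $\beta=r\alpha$.

\section{The overlap with an ideal gas}
\label{app:B}

We prove Lemma~\ref{lem:overlap} by revealing the particles one at a time. The first step is an analogue of Glaeser's inequality, which bounds the squared gradient of a smooth non-negative function by a multiple of its value.

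Let $\mu=p^{\otimes N}$ and draw $\bs$ from $\mu$. Only partitions with $p_a\ge1/N$ occur. Put
\[
\xi=\ln\frac{\mu(\bs)}{P(\bs)}=\sum_i\ln p_{s_i}+U(\bs)+\ln Z .
\]
For a set $S$ of particles, let $\xi_S=\E[\xi\,|\,\bs_S]$. Then $\xi_S=\zeta_S+F_S$, where
\[
\zeta_S=\ln\frac{\mu(\bs_S)}{P(\bs_S)},\qquad F_S=D\big[\mu(\cdot\,|\,\bs_S)\,\|\,P(\cdot\,|\,\bs_S)\big]\ge0 .
\]
Note that $\E e^{-\zeta_S}\le1$ and $\xi_\emptyset=F(p)$.

\paragraph{The local fields are bounded by the divergence.}
Fix $S$ and $\bs_S$. For $i\notin S$, let $\phi_i(s_i)=\xi_{S\cup\{i\}}-\xi_S$, and let $v_i$ be its variance. The function $\phi_i$ has mean zero and $|\phi_i|\le2B+\ln N\le b$. We claim that
\begin{equation}\label{eq:self}
\sum_{i\notin S}v_i\le2bF_S .
\end{equation}

Let $Q$ be the product distribution on the particles outside $S$ with marginals $p\,(1-\phi_i/b)$. Its divergence from $\mu(\cdot\,|\,\bs_S)$ is at most $\sum_iv_i/b^2$, because $D$ is bounded by the $\chi^2$ divergence for each particle. Expanding the density $\prod_i(1-\phi_i/b)$ gives
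\[
\E_Q[\xi-\zeta_S]=F_S-\frac1b\sum_iv_i+\sum_A\ \sum_{T\subset A\setminus S,\ |T|\ge2}\E\Big[U_A\prod_{i\in T}\Big(-\frac{\phi_i}b\Big)\,\Big|\,\bs_S\Big].
\]
All other terms vanish because the $\phi_i$ are independent and centred.

Each term in the last sum has modulus at most $b^{-2}\max|U_A|\sum_{i\in A\setminus S}v_i$. To see this, use $\E|\phi_i|\le\sqrt{v_i}$ for two of the factors and $|\phi_i|\le b$ for the rest. The whole sum is therefore at most $2^kB\sum_iv_i/b^2$. Consequently,
\[
0\le D\big[Q\,\|\,P(\cdot\,|\,\bs_S)\big]\le F_S-\frac1b\left(1-\frac{1+2^kB}{b}\right)\sum_iv_i .
\]
Since $b\ge2(1+2^kB)$, Eq.~\eqref{eq:self} follows.

\paragraph{Revealing the particles.}
Reveal the particles in a uniformly random order, independent of $\bs$. Write $\xi_j$, $\zeta_j$ and $F_j$ for the quantities above after $j$ steps. Given the past, the increment $\xi_{j+1}-\xi_j$ has mean zero and modulus at most $b$. By Eq.~\eqref{eq:self}, its variance is at most $a_jF_j$, where $a_j=2b/(N-j)$.

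Let $0<\lambda\le\lambda_*=1/(4bH_N)$ and $\kappa=\lambda^2a_j\le\lambda/2$. The inequality $e^x\le1+x+x^2$, valid for $|x|\le1$, gives
\[
\E e^{-\lambda\xi_{j+1}}\le\E e^{-\lambda\xi_j+\kappa F_j}=\E e^{-(\lambda-\kappa)\xi_j-\kappa\zeta_j}\le\left(\E e^{-\lambda'\xi_j}\right)^{1-\kappa},\qquad\lambda'=\frac{\lambda-\kappa}{1-\kappa}.
\]
The last step uses H\"older's inequality and $\E e^{-\zeta_j}\le1$. In terms of $\psi_j(\lambda)=(1-\lambda)^{-1}\ln\E e^{-\lambda\xi_j}$, this reads
\[
\psi_{j+1}(\lambda)\le\psi_j(\lambda'),\qquad\frac{\lambda'}{1-\lambda'}=(1-\lambda a_j)\frac{\lambda}{1-\lambda}.
\]

We iterate from $j=N-1$ down to $j=0$, starting at $\lambda=\lambda_*$. The parameter decreases at each step, and
\[
\prod_j(1-\lambda_*a_j)\ge1-2bH_N\lambda_*=\frac12 .
\]
Since $\psi_0(\lambda)=-F(p)\lambda/(1-\lambda)$, we obtain $\psi_N(\lambda_*)\le-\lambda_*F(p)/2$.

Finally, $e^{\psi_N(\lambda)}$ is the power mean of order $1-\lambda$ of $\mu/P$ under $P$, so it decreases with $\lambda$. Hence
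\[
2\ln\sum_{\bs}\sqrt{\mu(\bs)P(\bs)}=\psi_N(1/2)\le\psi_N(\lambda_*)\le-\frac{F(p)}{8\,bH_N},
\]
which is Lemma~\ref{lem:overlap}.

\end{document}
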